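# THE CONSISTENCY THRESHOLD OF THE PENALIZED SPLINE ESTIMATOR FOR PARTIALLY LINEAR SINGLE-INDEX MODELS OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu and Ruppert (2004) established consistency of the penalized spline estimator of a partially linear single-index model on a non-compact parameter space. They assumed fixed dimensions, a spline link and nonsingular limiting Gram matrices. We let the index dimension $d$, the number $d_z$ of linear covariates and the effective number of knots $L$ grow. If $d\log L+L+d_z=o(n)$ and the errors are independent with uniformly integrable squares, the fitted values are consistent for every design and every link that the penalized splines can approximate. For equally spaced knots and a class of regular random designs with a bounded index, this condition is also necessary. With a fixed spline link and an identifiable design, all parameters are consistent when $d+d_z=o(n)$ and the smoothing parameter $\lambda_n$ vanishes. A further design condition gives the rate $\{(d+d_z)/n\}^{1/2}+\lambda_n$. Finally, suppose that $d\log L/n$ has a finite positive limit, $L\to\infty$ and $L\log L+d_z=O(d)$. For equally spaced knots covering the index, Gaussian predictors, a nonconstant Lipschitz link, and i.i.d. errors with a bounded density and more than two moments, the fitted values are then inconsistent, yet the index and linear coefficients converge at the rate $(d\log\log L/n)^{1/2}$.

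*Key words and phrases:* Diverging dimension, non-compact parameter space, overfitting, penalized spline, root-n consistency.

## 1. Introduction

We study observations

$$y_i=\eta_0(\alpha_0^\top x_i)+\beta_0^\top z_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which

(i) the predictors $x_i\in\mathbb R^d$ and $z_i\in\mathbb R^{d_z}$ are deterministic or independent of the errors;

(ii) $\alpha_0$ is a unit vector with nonnegative first coordinate, and $\alpha_0$, $\beta_0$ and the link $\eta_0$ are unknown;

(iii) the errors are independent, with mean zero, variance $\sigma^2>0$ and uniformly integrable squares.

The dimensions, predictors and parameters may change with $n$. Uniform integrability is automatic for identically distributed errors.

Yu and Ruppert (2002) fit (1) by penalized least squares with a spline in place of $\eta_0$. Yu and Ruppert (2004, Theorem 1′) obtain existence and consistency without compactness of the parameter space. Their theorem fixes $d$, $d_z$ and the knots, and takes $\eta_0$ to be a spline with those knots. It also needs a nonsingular limiting Gram matrix in every direction $\alpha$. This fails as soon as the index values in one direction all lie to one side of a knot.

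Other consistency theorems for non-compact nonlinear regression, such as those of Richardson and Bhattacharyya (1986) and Fasano and Maronna (2012), concern a fixed model. Wang and Yang (2009) and Kuchibhotla and Patra (2020) treat general smooth links by splines, with $d$ fixed. Radchenko (2015) and Cui, Guo and Zhang (2024) allow many predictors under sparsity. Xu, Jia, Chen and Chen (2026) study a kernel likelihood estimator whose fitted dimension grows like a small power of $n$.

For general least squares problems, van de Geer and Wegkamp (1996) relate consistency to entropy. The combinatorial bounds in Györfi, Kohler, Krzyżak and Walk (2002) give consistency of truncated estimators under conditions of the form "number of parameters $=o(n/\log n)$". To our knowledge, the exact growth condition for the estimator of Yu and Ruppert has not been determined.

We show that the condition is

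$$d\log L+L+d_z=o(n), \tag{2}$$

where $L$ is an effective number of knots. It is sufficient on every design (Theorem 1), and it is necessary on a class of regular random designs (Theorem 3). Thus having $o(n)$ parameters is not enough, and having $o(n/\log n)$ is not required. For a fixed basis, Theorem 2 extends Theorem 1′ to $d+d_z=o(n)$ under identifiability alone, and gives the root-n rate under a further design condition.

The parametric part survives the failure of (2). For Gaussian predictors and $d\log L$ of order $n$, Theorem 4 gives conditions under which $\hat\alpha$ and $\hat\beta$ converge within a factor $(\log\log L)^{1/2}$ of the parametric rate, although the fitted values are inconsistent. The usual route from consistency of the fit to a rate for the index is therefore unavailable. We show instead that an error in the index reduces the spline's ability to fit the noise.

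Several tools are borrowed. The counting argument follows Warren (1968) and Goldberg and Jerrum (1995). A logarithm of the number of polynomial pieces also appears in the VC dimension bounds of Sakurai (1999). The link between non-monotone single-index functions and lossy compression is due to Hosaka, Kabashima and Nishimori (2002), who treat binary data by the replica method. Combining a second moment bound with concentration is the device of Frieze (1990), and the ghost sample is that of Vapnik and Chervonenkis (1971).

Section 2 states the results, and Section 3 proves them.

## 2. Model and Main Results

### 2.1. Model and estimators

Let $B$ be a finite vector of continuous splines of fixed degree $p\ge1$ on $\mathbb R$. Let $\theta=(\alpha,\beta,\delta)$, where $\|\alpha\|=1$, $\alpha_1\ge0$, and $\beta$ and $\delta$ are unrestricted. Put

$$m_\theta(x,z)=\delta^\top B(\alpha^\top x)+\beta^\top z,\qquad J(\delta)=\lambda_n\delta^\top D\delta,$$

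with $\lambda_n\ge0$ and $D$ positive semi-definite.

We identify a function with its vector of values at the design points. Write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_n$, and let $\mu=y-\epsilon$. Define

$$Q(\theta)=\|y-m_\theta\|_n^2+J(\delta),\qquad S(\theta)=\|\mu-m_\theta\|_n^2+J(\delta).$$

A *penalized spline estimator* is any measurable $\hat\theta$ with $Q(\hat\theta)\le\inf Q+1/n$. One always exists, and exact minimizers qualify. The letters $c,C$ denote positive constants independent of $n$.

Let $\mathcal P_L$ be the set of right-continuous piecewise polynomials on $\mathbb R$ with degree at most $p$ and at most $L$ pieces. The following assumption defines the effective number of knots $L=L_n\ge2$.

**Assumption 1.** *For every $\delta$ and $t\ge1$ there is $\tilde g\in\mathcal P_{CtL}$ with $\sup_{\mathbb R}|\delta^\top B-\tilde g|\le J(\delta)^{1/2}/t$.*

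With $K$ arbitrary knots and any penalty, this holds for $L=K+2$. The usual penalties allow a smaller value. Call the spline *standard* if the following two conditions hold.

- The vector $B$ consists of the $K+p$ uniform B-splines for $K$ equal subintervals of $[-A,A]$, with the two outer polynomial pieces continued to infinity.
- For a fixed $q\in\{1,\dots,p+1\}$, with $\nabla$ the difference operator,
$$cK^{2q-1}\|\nabla^q\delta\|^2\le\delta^\top D\delta\le CK^{2q-1}\|\nabla^q\delta\|^2. \tag{3}$$

After a rescaling of $\lambda_n$, (3) covers difference penalties, integrated squared derivatives, and the ridge penalty on truncated power coefficients. By Lemma 3 below, standard splines satisfy Assumption 1 with

$$L=2+\min\{K,\lambda_n^{-1/(2q)}\}. \tag{4}$$

The two terms in the minimum correspond to the two regimes of Claeskens, Krivobokova and Opsomer (2009).

### 2.2. Main results

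**Theorem 1.** *Under Assumption 1 and (2), for every design,*

$$S(\hat\theta)^{1/2}\le\inf_\theta S(\theta)^{1/2}+o_P(1).$$

*In particular, $\|m_{\hat\theta}-\mu\|_n\to0$ in probability whenever $\inf S\to0$ in probability.*

The predictors need no bounds, moments or limiting distribution. The remainder is uniform over bases and penalties that satisfy Assumption 1 with the same $L$ and $C$. Within such a family, the knots and $\lambda_n$ may therefore be chosen from the data.

Next we return to a fixed spline link.

**Assumption 2.** *$B$, $D$ and $\delta_0$ are fixed, $\eta_0=\delta_0^\top B$, and $\theta_0=(\alpha_0,\beta_0,\delta_0)$.*

*(i) For each $\rho>0$, $\liminf_n\inf_{\|\theta-\theta_0\|\ge\rho}\|m_\theta-\mu\|_n>0$.*

*(ii) For large $n$, $\|m_\theta-\mu\|_n\ge c\min(1,\|\theta-\theta_0\|)$ for all $\theta$, and*

$$n^{-1}\sum_i\{\|B(\alpha_0^\top x_i)\|^2+\|z_i\|^2+b_i^2\|x_i\|^2\}\le C(d+d_z),$$

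*where $b_i$ is a Lipschitz constant of $B$ on $[-\|x_i\|,\|x_i\|]$.*

For a random design, these bounds are required with probability tending to one.

**Theorem 2.** *Let $d+d_z=o(n)$ and $\lambda_n\to0$. Under Assumption 2(i), an exact minimizer of $Q$ exists with probability tending to one, and $\|\hat\theta-\theta_0\|\to0$ in probability. Under Assumption 2(ii),*

$$\|\hat\theta-\theta_0\|=O_P\big(\{(d+d_z)/n\}^{1/2}+\lambda_n\big).$$

We check in Section 3 that Assumption 2′ of Yu and Ruppert (2004) implies Assumption 2(i). For errors as in (1), Theorem 2 thus contains their Theorem 1′. We also verify Assumption 2(ii) for standard normal predictors and a Lipschitz basis over the whole range $d+d_z=o(n)$.

The remaining results concern random designs. Write $\ell=\log L$ and $T_i=\alpha_0^\top x_i$.

**Assumption 3.**

*(i) The errors are i.i.d., and $\eta_0$ is a fixed Lipschitz function.*

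*(ii) The pairs $(x_i,z_i)$ are i.i.d., and the matrix with rows $z_i^\top$ has rank $\min(n,d_z)$ almost surely. The largest eigenvalue of $n^{-1}\sum_i x_ix_i^\top$ is $O_P(1)$, and $|E\exp(\mathrm i\,u^\top x_1)|\le C\|u\|^{-c}$ for $u\ne0$.*

*(iii) The spline is standard and nonrandom, with $L$ given by (4). Also $L\to\infty$, $\ell=O(\log n)$, $1\le A\le\ell^C$, and $E\{(1+T_1^2)1(|T_1|>A/2)\}=O(\ell^{-k})$ for every $k$.*

When $d=O(n)$, the conditions on $x_i$ in (ii) hold for centered Gaussian vectors with covariance eigenvalues in $[c,C]$. They also hold for independent uniform coordinates on $[-1,1]$. The last condition in (iii) says that the knots cover the index. For Gaussian predictors one may take $A=\ell$.

Let $I$ denote mutual information in nats. Shannon's distortion-rate function of the error law is

$$\mathcal D(R)=\inf\{E(\epsilon_1-W)^2:\ I(\epsilon_1;W)\le R\}.$$

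It is convex and nonincreasing, and hence locally Lipschitz on $(0,\infty)$. It satisfies $\mathcal D(R)\le\sigma^2e^{-2R}$, with equality for normal errors. It is positive everywhere if the errors have a bounded density. See Cover and Thomas (2006, Chapter 10).

**Theorem 3.** *Let Assumption 3 hold.*

*(a) Suppose either that $L=o(n)$, or that $A$ is fixed, $|T_1|\le A/2$, and $T_1$ has a density bounded uniformly in $n$. Then $\|m_{\hat\theta}-\mu\|_n\to0$ in probability if and only if (2) holds.*

*(b) If $L+d_z=o(n)$ and $d\log L/n\to\kappa\in(0,\infty)$, then, in probability,*

$$\|m_{\hat\theta}-\mu\|_n^2\to\sigma^2-\mathcal D(\kappa)\ \ge\ \sigma^2(1-e^{-2\kappa}).$$

**Theorem 4.** *Let Assumption 3 hold, with $(x_i,z_i)$ centered Gaussian with covariance eigenvalues in $[c,C]$. Suppose that $\eta_0$ is not constant, $E|\epsilon_1|^{2+c}<\infty$, and $L\log L+d_z=O(d)$. If $d\log L/n\to\kappa\in(0,\infty)$ and $\mathcal D(\kappa)>0$, then*

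$$\min_\pm\|\hat\alpha\pm\alpha_0\|+\|\hat\beta-\beta_0\|=O_P\left(\sqrt{\frac{d\log\log L}{n}}\right).$$

For example, take normal errors, $L\asymp n^{1/5}$, $d\sim n/\log n$ and $d_z=O(d)$ in Theorem 4. The average squared error of the fitted values tends to $(1-e^{-2/5})\sigma^2\approx0.33\sigma^2$. Even so, the parametric estimates converge within a factor $(\log\log n)^{1/2}$ of the rate $(d/n)^{1/2}$.

We do not know whether the iterated logarithm can be removed. All four theorems concern global minimization of $Q$, and none asserts asymptotic normality.

## 3. Proofs of Theorems 1–4

We use the inequalities of Hoeffding, McDiarmid and Efron–Stein in their standard forms (Boucheron, Lugosi and Massart (2013)).

### (1) Three lemmas.

For an integer $M\ge1$, let $\chi_M(u)=\max\{-M,\min(u,M)\}$. Let $[u]_M$ be $\chi_M(u)$ rounded toward zero to a multiple of $1/M$. These maps act coordinatewise on vectors. Put

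$$\tau_M=M^{-1}+\sup_i\{E\epsilon_i^21(|\epsilon_i|>M)\}^{1/2},$$

so that $\tau_M\to0$ as $M\to\infty$. For a subspace $H\subset\mathbb R^n$, let

$$\mathcal V(L,H)=\{(g(\alpha^\top x_i))_{i\le n}:\ g\in\mathcal P_L,\ \alpha\in\mathbb R^d\}+H.$$

We count quantized vectors in this set. This avoids any bound on the coefficients.

**Lemma 1.** *Let $L\ge2$ be an integer, and suppose $s=d+(p+1)L+\dim H\le n$. For every design,*

$$\log\#[\mathcal V(L,H)]_M\le(1+d/n)\,d\log L+Cs\log(enM/s),$$

*where $C$ depends only on $p$.*

*Proof.* A family of $k$ polynomials of degree at most $r$ in $j\le k$ real variables has at most $(8erk/j)^j$ sign vectors in $\{-1,0,1\}^k$ (Warren (1968); Goldberg and Jerrum (1995)).

Let $N_0$ be the number of possible allocations of the design points to the pieces of $g$. An allocation is determined by the signs of $\alpha^\top x_i-t_k$, where the $t_k$ are the breakpoints. Hence

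$$\log N_0\le(d+L)\log\{8enL/(d+L)\}.$$

An allocation is also determined by the signs of $\alpha^\top(x_i-x_j)$ together with the number of points in each piece. Hence

$$\log N_0\le d\log(8en^2/d)+L\log(2en/L).$$

If $L\le d^2/n$, use the first bound and $d+L\le(1+d/n)d$. Otherwise use the second bound and $n^2/d\le L(n/d)^3$. Since $u\log(en/u)$ increases on $(0,n]$, both cases give

$$\log N_0\le(1+d/n)d\log L+Cs\log(en/s).$$

For a given allocation, each coordinate $v_i$ is a polynomial of degree at most $p+1$ in $s$ variables. The vector $[v]_M$ is determined by the signs of $v_i-u$ at the $2M^2+1$ grid points $u$. One more use of the sign bound finishes the proof. ∎

For a finite set $\mathcal C\subset[-M,M]^n$, symmetrization and the sub-Gaussian maximal inequality, applied conditionally on $\epsilon$, give

$$E\max_{w\in\mathcal C}|\langle\epsilon,w\rangle_n|\le2M\sigma\{2\log(2\#\mathcal C)/n\}^{1/2}. \tag{5}$$

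**Lemma 2.** *Let $\mathcal V\subset\mathbb R^n$ be independent of the errors, with $\#[\mathcal V]_M\le e^{nR}$. Then*

$$\inf_{v\in\mathcal V}\|\epsilon-v\|_n^2\ge\|\epsilon\|_n^2-O_P\big(\tau_M+M\sqrt{R+1/n}\big). \tag{6}$$

*If the errors are i.i.d., then also*

$$\inf_{v\in\mathcal V}\|\epsilon-v\|_n^2\ge\mathcal D(R)-O_P(\tau_M+M/\sqrt n). \tag{7}$$

*The $O_P$ bounds are uniform in $\mathcal V$, $M$ and $R$.*

*Proof.* Condition on $\mathcal V$. Since $\chi_M$ is a contraction, for all $v$,

$$\|\epsilon-[v]_M\|_n\le\|\epsilon-v\|_n+\|\epsilon-\chi_M(\epsilon)\|_n+1/M=\|\epsilon-v\|_n+O_P(\tau_M).$$

It therefore suffices to bound $\|\epsilon\|_n^2+G$ from below, where

$$G=\min_{w\in[\mathcal V]_M}\{\|w\|_n^2-2\langle\epsilon,w\rangle_n\}.$$

Inequality (5) gives (6).

Shannon's converse states that any code with at most $e^{nR}$ words has expected distortion at least $\mathcal D(R)$ (Cover and Thomas (2006, Section 10.4)). Thus $\sigma^2+EG\ge\mathcal D(R)$. The Efron–Stein inequality gives $\operatorname{Var}G\le4M^2\sigma^2/n$. Truncation at $M$ gives $\|\epsilon\|_n^2-\sigma^2=O_P(\tau_M^2+M/\sqrt n)$. Together these prove (7). ∎

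For a standard spline and a function $f$ on $\mathbb R$, let $f^\sharp=\sum_kf(u_k)B_k$, where $u_k$ is the center of the $k$th uniform B-spline. This is Schoenberg's approximation. Write $J(f^\sharp)$ for its penalty.

**Lemma 3.** *A standard spline satisfies Assumption 1 with (4). If $L\ge3$ and $f$ is smooth, then*

$$\sup_{[-A,A]}|f^\sharp-f|\le C(A/L)\|f'\|_\infty,\qquad J(f^\sharp)\le C(A/L)^{2q}\|f^{(q)}\|_\infty^2. \tag{8}$$

*If $f$ vanishes outside $[-3A/4,3A/4]$ and $L$ is large, the first bound holds on all of $\mathbb R$.*

*Proof.* Let $g=\delta^\top B$. If $K\le\lambda_n^{-1/(2q)}$, take $\tilde g=g$. Otherwise rescale $[-A,A]$ to $[0,1]$. By the B-spline differentiation formula and (3), the total variation of $g^{(q-1)}$ on $(0,1)$ is

$$V\le K^{q-1}\|\nabla^q\delta\|_1\le C(\delta^\top D\delta)^{1/2}.$$

Following Birman and Solomjak (1967), cut $[0,1)$ into at most $2N$ half-open intervals, each of length at most $1/N$ and with variation at most $V/N$ in its interior. On each interval, a Taylor polynomial of degree $q-1$ has error at most $VN^{-q}$. Leave $g$ unchanged outside $[0,1)$. Taking $N=\lceil Ct\lambda_n^{-1/(2q)}\rceil$ gives Assumption 1.

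On $[-A,A]$, the B-splines are nonnegative, sum to one, and have supports of length $O(A/K)$. Also $|\nabla^qf(u_k)|\le(2A/K)^q\|f^{(q)}\|_\infty$. Since $K\ge L/3$ and $\lambda_n\le(3/L)^{2q}$, (8) follows. Under the last hypothesis, both outer pieces of $f^\sharp$ are zero. ∎

From now on, $H$ is the span of $\mu$ and the $d_z$ columns of linear covariates.

### (2) Proof of consistency of the fit (Theorem 1).

By (2) and Lemma 1, we can let $t\to\infty$ and $M\to\infty$ so slowly that the remainder in (6) is $o_P(1)$ for $\mathcal V=\mathcal V(\lceil CtL\rceil,H)$. This set is closed under scalar multiplication, so

$$\sup_{0\ne v\in\mathcal V}\frac{\langle\epsilon,v\rangle_n^2}{\|v\|_n^2}=\|\epsilon\|_n^2-\inf_{v\in\mathcal V}\|\epsilon-v\|_n^2=o_P(1).$$

By Assumption 1, each $m_\theta-\mu$ is within $J(\delta)^{1/2}/t$ of $\mathcal V$. Since $\|\epsilon\|_n=O_P(1)$, there is $\xi_n=o_P(1)$ such that

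$$|\langle\epsilon,m_\theta-\mu\rangle_n|\le\xi_nS(\theta)^{1/2}\quad\text{for all }\theta. \tag{9}$$

Now $Q(\theta)=\|\epsilon\|_n^2+S(\theta)-2\langle\epsilon,m_\theta-\mu\rangle_n$. Consequently, for every $\theta$,

$$\{S(\hat\theta)^{1/2}-\xi_n\}^2\le\{S(\theta)^{1/2}+\xi_n\}^2+1/n.$$

This proves the theorem. ∎

### (3) Proof of existence and root-n consistency (Theorem 2).

(i) *Existence and consistency.* Apply (9) with zero penalty and fixed $L$. With $v=m_\theta-\mu$, it gives

$$Q(\theta)-Q(\theta_0)\ge\|v\|_n^2-2\xi_n\|v\|_n-\lambda_n\delta_0^\top D\delta_0.$$

Fix $\rho>0$. By Assumption 2(i), with probability tending to one the right side exceeds a positive constant throughout $\{\|\theta-\theta_0\|\ge\rho\}$. Then $\|\hat\theta-\theta_0\|<\rho$. Moreover, the continuous function $Q$ attains its global minimum in the compact set $\{\|\theta-\theta_0\|\le\rho\}$.

(ii) *The rate.* Write

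$$v_i=(\delta-\delta_0)^\top B(\alpha_0^\top x_i)+(\beta-\beta_0)^\top z_i+\sum_k\delta_k\{B_k(\alpha^\top x_i)-B_k(\alpha_0^\top x_i)\}.$$

Bound the contributions of the first two terms by Cauchy–Schwarz. For each term of the last sum, symmetrize and condition on $\epsilon$. Then apply the contraction inequality

$$E\sup_u\Big|\sum_i e_i\varphi_i(u_i)\Big|\le2E\sup_u\Big|\sum_i e_iu_i\Big|$$

with $u_i=\epsilon_ib_i(\alpha-\alpha_0)^\top x_i$. Here the $e_i$ are independent random signs and the $\varphi_i$ are contractions vanishing at zero (Ledoux and Talagrand (1991, Theorem 4.12)). For $r\le1$, Assumption 2(ii) gives

$$E\sup_{\|\theta-\theta_0\|\le r}|\langle\epsilon,m_\theta-\mu\rangle_n|\le Cr\{(d+d_z)/n\}^{1/2}. \tag{10}$$

By (i), $\hat r=\|\hat\theta-\theta_0\|\le1$ with probability tending to one. In that case, convexity of $J$ yields

$$c^2\hat r^2\le2\langle\epsilon,m_{\hat\theta}-\mu\rangle_n+C\lambda_n\hat r+1/n.$$

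Let $r_n=\{(d+d_z)/n\}^{1/2}+\lambda_n$. For large $j$, (10) and Markov's inequality bound the probability of $2^jr_n<\hat r\le\min(1,2^{j+1}r_n)$ by $C2^{-j}$. Summing over $j$ proves the rate. ∎

We now justify the two comments after Theorem 2.

*Comparison with Theorem 1′.* Assumption 2′ of Yu and Ruppert (2004) gives uniformly convergent Gram matrices whose limit is continuous and positive definite on the compact set of directions. It also says that the limiting profile distance, $\delta_{z0}^\top P(\phi)\delta_{z0}$ in their notation, vanishes only at the true direction. This scalar reading is the one their proof uses. A condition on the matrix $P(\phi)$ alone would allow $\eta_0=0$.

Suppose $\|m_{\theta_n}-\mu\|_n\to0$ along a subsequence. Positive definiteness makes $(\beta_n,\delta_n)$ bounded. Every limit point has zero profile distance, so its direction is $\alpha_0$. Positive definiteness then forces it to equal $\theta_0$. This proves Assumption 2(i).

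*Normal predictors.* Let $(x_i,z_i)$ be i.i.d. standard normal, with $d+d_z=o(n)$. Suppose that $B$ is Lipschitz and linearly independent, $\eta_0$ is nonconstant, and the first coordinate of $\alpha_0$ is bounded away from zero. Then $m_\theta-m_{\theta_0}$ has the law of

$$\delta^\top B(X_1\cos\psi+X_2\sin\psi)-\eta_0(X_1)+\|\beta-\beta_0\|X_3,$$

where the $X_j$ are independent standard normal and $\psi\in[0,\pi-c]$ is the angle between $\alpha$ and $\alpha_0$.

Suppose that this variable, divided by $\min(1,\|\theta-\theta_0\|)$, tends to zero in probability along a sequence. Then $\|\beta-\beta_0\|\to0$, and linear independence makes $\delta$ bounded. As $\eta_0$ is nonconstant, $\psi\to0$ and $\delta\to\delta_0$. A subsequence of the ratios therefore tends to $a_1\eta_0'(X_1)X_2+a_2^\top B(X_1)+a_3X_3$ with $(a_1,a_2,a_3)\ne0$. This variable is not zero, a contradiction.

Thus the events $\{|m_\theta-m_{\theta_0}|\ge c\min(1,\|\theta-\theta_0\|)\}$ have probabilities bounded away from zero. By Lemma 1 with $M=1$, they have $N=e^{o(n)}$ traces on any $n$ points. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation $u$ by $8Ne^{-nu^2/32}$. Their empirical frequencies are therefore also bounded away from zero, with probability tending to one. This small-ball argument, in the manner of Koltchinskii and Mendelson (2015), gives the first part of Assumption 2(ii). The second part follows from Chebyshev's inequality.

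### (4) Proof of necessity (Theorem 3).

Put $\Delta=(\log\ell)/\ell$. Fix a smooth cutoff $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Let $f_0$ be a mollification of $\eta_0$ at scale $1/\ell$. Let $\theta_*$ consist of $\alpha_0$, $\beta_0$ and the coefficients of $\{\vartheta(\cdot/A)f_0\}^\sharp$. By (8) and Assumption 3(iii),

$$S(\theta_*)=o_P(1). \tag{11}$$

The next lemma shows that small changes of direction allow an oscillating spline to fit the noise.

**Lemma 4.** *Let Assumption 3 hold. Suppose that $\kappa_n\le d\ell/n$, $\kappa_n\to\kappa\in(0,\infty)$, and $M$ is an integer with $\ell\le M\le\ell^k$ for a fixed $k$. Then*

$$\inf Q\le\mathcal D(\kappa_n)+O_P(\Delta+\tau_M).$$

*Proof.* (i) *A set of directions.* Let $j$ be a large constant, and set

$$\omega=L\ell^{-j},\qquad r=\ell^{-j},\qquad\rho=\ell^j/\omega.$$

Let $\mathcal N$ be a maximal $\rho$-separated set of admissible directions within distance $r$ of $\alpha_0$. At least half of this spherical cap is admissible. Comparing areas gives

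$$\log\#\mathcal N\ge(d-1)(\ell-3j\log\ell-C)\ge n(R+1/\ell),\qquad R=\kappa_n-C_j\Delta, \tag{12}$$

for a suitable constant $C_j$.

Let $U_{\alpha i}=\omega\alpha^\top x_i \bmod 1$. For distinct $\alpha,\alpha'\in\mathcal N$ and integers $(k_1,k_2)\ne0$,

$$\|k_1\alpha+k_2\alpha'\|^2\ge1-|\alpha^\top\alpha'|\ge\rho^2/2.$$

Every nonconstant Fourier coefficient of $(U_{\alpha1},U_{\alpha'1})$ is therefore $O(\ell^{-cj})$.

For a law $\nu$ on the two-dimensional torus, the Erdős–Turán–Koksma inequality bounds the difference between the probability and the area of a rectangle by

$$C\Big\{N^{-1}+\sum_{0<\|u\|_\infty\le N}|\hat\nu(u)|\Big\}$$

for each integer $N\ge1$ (Niederreiter and Philipp (1973)). Optimizing over $N$, we find that this difference is $O(\ell^{-cj/3})$ here.

(ii) *A periodic function.* Choose $W_0$ with $I(\epsilon_1;W_0)\le R$ and $\|\epsilon_1-W_0\|_2\le\mathcal D(R)^{1/2}+1/M$. Put $\bar\epsilon_i=[\epsilon_i]_M$. Let $W=[W_0]_M$, except that, independently with probability $M^{-4}$, it is replaced by a uniform grid point. Then

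$$I(\bar\epsilon_1;W)\le R,\qquad E(\bar\epsilon_1-W)^2\le\mathcal D(R)+C/M,$$

and all conditional probabilities of $W$ given $\bar\epsilon_1$ are at least $M^{-7}$.

Partition the circle $\mathbb R/\mathbb Z$ into arcs of lengths $P(W=w)$. On the arc belonging to $w$, define

$$h_0(u)=w,\qquad \pi(e,u)=P(W=w\mid\bar\epsilon_1=e)/P(W=w).$$

Mollify $h_0$ at scale $M^{-7}$ to obtain a smooth periodic function $h$ with $|h|\le M$. It agrees with $h_0$ outside a union $\mathcal E$ of $O(M^2)$ arcs of total length $O(M^{-5})$. Thus

$$(e-h(u))^2\le\varphi(e,u):=(e-h_0(u))^2+4M^21(u\in\mathcal E)\le8M^2.$$

Let $U,U'$ be uniform, independent of each other and of $\bar\epsilon_1$. With the functions evaluated at $(\bar\epsilon_1,U)$ unless indicated,

$$\begin{gathered}E\pi=1,\qquad E\{\pi(\bar\epsilon_1,U)\pi(\bar\epsilon_1,U')\}=1,\\ E\pi\log\pi\le R,\qquad E\pi\varphi\le\mathcal D(R)+C/M.\end{gathered} \tag{13}$$

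The integrands are step functions whose heights and numbers of steps are bounded by fixed powers of $M$. By (i), for large $j$, replacing $(U,U')$ with $(U_{\alpha1},U_{\alpha'1})$ changes each expectation in (13) by at most $M^{-8}$.

(iii) *The second moment.* Set

$$\Pi_\alpha=\prod_i\pi(\bar\epsilon_i,U_{\alpha i}),\qquad F_\alpha=n^{-1}\sum_i\varphi(\bar\epsilon_i,U_{\alpha i}).$$

For a large constant $C'$, let

$$Z_\alpha=\Pi_\alpha\,1\{\Pi_\alpha\le e^{n(R+1/\ell)},\ F_\alpha\le\mathcal D(R)+C'/\ell\}.$$

Under the law with density $\Pi_\alpha/E\Pi_\alpha$, the observations remain i.i.d. Both $n^{-1}\log\Pi_\alpha$ and $F_\alpha$ then have variance $O(M^4/n)=o(\ell^{-2})$. By (13) and Chebyshev's inequality,

$$EZ_\alpha\ge\tfrac12(1-M^{-8})^n.$$

For $\alpha\ne\alpha'$ we have $EZ_\alpha Z_{\alpha'}\le(1+M^{-8})^n$. By (12), $EZ_\alpha^2\le\#\mathcal N\,(1+M^{-8})^n$. Cauchy–Schwarz now gives

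$$P\Big(\sum_\alpha Z_\alpha>0\Big)\ge\tfrac18\exp(-4nM^{-8}).$$

Changing one observation changes $F=\min_\alpha F_\alpha$ by at most $8M^2/n$. Comparing the last display with McDiarmid's lower tail bound shows that

$$EF\le\mathcal D(R)+C'/\ell+CM^2(M^{-4}+n^{-1/2}).$$

The upper tail bound then gives $F\le\mathcal D(R)+O_P(1/\ell)$. Hence some $\alpha\in\mathcal N$ satisfies

$$\|\epsilon-h(\omega\alpha^\top x)\|_n^2\le\mathcal D(\kappa_n)+O_P(\Delta+\tau_M). \tag{14}$$

(iv) *Passing to a spline.* Let $f(u)=\vartheta(u/A)\{f_0(u)+h(\omega u)\}$. For $1\le a\le q$, we have $\|f^{(a)}\|_\infty\le\ell^C\omega^a$, with $C$ independent of $j$. By Lemma 3, both $\|f^\sharp-f\|_\infty$ and $J(f^\sharp)$ are $O(1/\ell)$ when $j$ is large. Moreover,

$$\begin{aligned}&|f(\alpha^\top x_i)-\eta_0(T_i)-h(\omega\alpha^\top x_i)|\\&\qquad\le C/\ell+CM\{|(\alpha-\alpha_0)^\top x_i|+(1+|T_i|)1(|T_i|>A/2)\}.\end{aligned}$$

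For $j\ge k+1$, Assumption 3 makes the empirical norm of the right side $O_P(1/\ell)$, uniformly over $\mathcal N$. Evaluating $Q$ at $\alpha$, $\beta_0$ and $f^\sharp$, and using (14), proves the lemma. ∎

*Proof of Theorem 3(a).* Sufficiency follows from Theorem 1 and (11). Conversely, consistency implies

$$\inf Q\ge\sigma^2-o_P(1). \tag{15}$$

If $d\ell/n\ge\kappa>0$ along a subsequence, Lemma 4 contradicts (15), because $\mathcal D(\kappa)<\sigma^2$. Thus $d\log L=o(n)$.

Next let

$$G=\min_{b,\delta}\{\|\epsilon-b^\top z-\delta^\top B(T)\|_n^2+J(\delta)\}.$$

The triangle inequality gives $(\inf Q)^{1/2}\le G^{1/2}+S(\theta_*)^{1/2}$. By (11) and (15), $\liminf EG\ge\sigma^2$. Taking $\delta=0$ gives $EG\le\sigma^2\{1-\min(n,d_z)/n\}$, so $d_z=o(n)$.

It remains to exclude $L\ge cn$ along a subsequence in the bounded index case. Take a smooth, nonnegative, compactly supported $\psi$ with $\sum_j\psi(\cdot-j)=1$, and put $g_j=\{\psi(n\,\cdot-j)\}^\sharp$. On $[-A,A]$ these splines are nonnegative, sum to one, and have supports of length $O(1/n)$. Restricting to the event that exactly one $T_i$ lies in the support of $g_j$ gives

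$$\sum_jE\Big|\sum_i\epsilon_ig_j(T_i)\Big|\ge nE|\epsilon_1|(1-C/n)^{n-1}\sum_jEg_j(T_1)\ge cn.$$

Consider the spline $u\sum_j\pm g_j$, where $u>0$ and the signs are those of the inner sums. It is bounded by $u$ on $[-A,A]$, and by (8) its penalty is at most $Cu^2$. Hence $EG\le\sigma^2-cu+Cu^2$, which is a contradiction for small $u$. ∎

*Proof of Theorem 3(b).* Lemma 4 gives $Q(\hat\theta)\le\mathcal D(\kappa)+o_P(1)$, so $J(\hat\delta)=O_P(1)$. Let $t\to\infty$ slowly. By Assumption 1, there is $\tilde v\in\mathcal V(\lceil CtL\rceil,H)$ with $\|m_{\hat\theta}-\mu-\tilde v\|_n=o_P(1)$. Lemma 1 and (7), with $M\to\infty$ slowly, give

$$\mathcal D(\kappa)-o_P(1)\le\inf_{u\in\mathbb R}\|\epsilon-u\tilde v\|_n^2\le\|\epsilon-\tilde v\|_n^2\le\mathcal D(\kappa)+o_P(1).$$

For $\tilde v\neq0$, the two middle terms differ by $\langle\epsilon-\tilde v,\tilde v\rangle_n^2/\|\tilde v\|_n^2$. Since $\|\tilde v\|_n=O_P(1)$, this inner product is $o_P(1)$. Therefore

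$$\|\tilde v\|_n^2=\|\epsilon\|_n^2-\|\epsilon-\tilde v\|_n^2+o_P(1)\to\sigma^2-\mathcal D(\kappa).\qquad ∎$$

### (5) Proof of the rate beyond the threshold (Theorem 4).

There are three steps. We show that (i) the fitting error is almost orthogonal in the sample to a class of simple functions, (ii) the same holds in the population, and (iii) this forces $\hat\alpha$ and $\hat\beta$ to be accurate.

Put $\kappa_n=d\ell/n$, $L'=\lceil C\ell L\rceil$, $M_1=\lceil\Delta^{-1/2}\rceil$ and $M=M_1^k$. By the moment assumption, the fixed integer $k$ can be chosen so that $M\ge\ell$ and $\tau_M=O(1/\ell)$. Let $\mathcal F$ consist of the functions

$$f(x,z)=g(\alpha^\top x)+b^\top z-\eta_0(\alpha_0^\top x),\qquad g\in\mathcal P_{L'}.$$

Since $L'+d_z=O(d)$ and $d\log\ell\asymp n\Delta$, Lemma 1 shows that $[\mathcal F]_M$ has at most $\exp\{n\kappa_n+O(n\Delta)\}$ traces on any $2n$ points.

Apply Assumption 1 with $t=\ell$, and then Lemma 4. We obtain $\hat f\in\mathcal F$, with direction $\hat\alpha$, coefficient $b=\hat\beta-\beta_0$ and link $\tilde g$, such that

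$$\|\epsilon-\hat f\|_n^2\le\mathcal D(\kappa_n)+O_P(\Delta). \tag{16}$$

Let $\mathcal W$ be the class of indicators of intersections of two open half-spaces in $\mathbb R^{d+d_z}$. By the sign bound, it has $e^{O(n\Delta)}$ traces on any $2n$ points. Write $P_n$ for the empirical measure of the predictors and $P$ for their law. Integrals under $P$ hold the data fixed.

(i) *Orthogonality in the sample.* Apply Lemma 1 and (7) to the union of the sets $\mathcal V(L',H+\mathbb Rw)$ over the traces of $w\in\mathcal W$. This gives

$$\inf_{w\in\mathcal W,\ u\in\mathbb R}\|\epsilon-\hat f-uw\|_n^2\ge\mathcal D(\kappa_n)-O_P(\Delta).$$

Comparison with (16) yields $\sup_w|\langle\epsilon-\hat f,w\rangle_n|=O_P(\sqrt\Delta)$. By (5), the same bound holds for $\sup_w|\langle\epsilon,w\rangle_n|$.

Put $\bar f=[\hat f]_{M_1}$. We have $|u-[u]_{M_1}|\le(1+u^2)/M_1$ and $\|\hat f\|_n=O_P(1)$. Hence

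$$P_n\bar f^2=O_P(1),\qquad\sup_w|P_n\bar fw|=O_P(\sqrt\Delta). \tag{17}$$

(ii) *Orthogonality in the population.* The count for $\mathcal F$ is too large to give a uniform law of large numbers. We show instead that the functions violating such a law are too few to achieve (16).

Let $P_n'$ be the empirical measure of an independent sample of $n$ predictors. For a large constant $u$, call $f\in\mathcal F$ *exceptional* if

$$|(P_n-P_n')\psi|>u\{\Delta(P_n+P_n')\psi^2\}^{1/2} \tag{18}$$

for $\psi=[f]_{M_1}^2$, or for $\psi=[f]_{M_1}w$ with some $w\in\mathcal W$.

Because $M_1$ divides $M$, the value $[f]_{M_1}$ is determined by $[f]_M$. Exchange the $i$th points of the two samples independently with probability one half. For each fixed trace of $([f]_M,w)$, Hoeffding's inequality bounds the probability of (18) by $2e^{-u^2n\Delta/4}$. The expected number of traces $[f]_M$ of exceptional functions is therefore at most

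$$\exp\{n\kappa_n+(C-u^2/4)n\Delta\}.$$

For large $u$, Markov's inequality shows that their number is at most $\exp\{n(\kappa_n-u^2\Delta/8)\}$ with probability tending to one.

The exceptional set is independent of the errors. By (7), all its members satisfy

$$\|\epsilon-f\|_n^2\ge\mathcal D(\kappa_n-u^2\Delta/8)-O_P(\Delta)\ge\mathcal D(\kappa_n)+cu^2\Delta-O_P(\Delta),$$

where neither $c$ nor the $O_P$ bound depends on $u$. The second inequality holds because $\mathcal D$ is convex, is positive at $\kappa$, and tends to zero at infinity. In view of (16),

$$\lim_{u\to\infty}\limsup_n\Pr(\hat f\text{ is exceptional})=0.$$

If $\hat f$ is not exceptional, then $V=(P_n+P_n')\bar f^2$ satisfies

$$V\le2P_n\bar f^2+u(\Delta M_1^2V)^{1/2}.$$

As $\Delta M_1^2\le4$, it follows that $V=O_P(1)$. The failure of (18) for $\psi=\bar fw$ then shows that (17) holds with $P_n'$ in place of $P_n$.

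Choose from the data a $w$ with $|P\bar fw|$ at least half its supremum. Given the data, $P_n'\bar f^2$ and $P_n'\bar fw$ have variances at most $M_1^4/n=o(\Delta)$. Hence (17) also holds for $P$. Since $F=\chi_{M_1}(\hat f)$ is within $1/M_1$ of $\bar f$, we conclude that

$$PF^2=O_P(1),\qquad\sup_{w\in\mathcal W}|PFw|=O_P(\sqrt\Delta). \tag{19}$$

In particular, $P(|\hat f|>M_1/2)=o_P(1)$.

(iii) *The parameters.* Gaussian regression of $b^\top z$ on $x$ gives $\hat f=G(x)+\gamma\zeta$. Here $\zeta$ is a standard normal linear form independent of $x$, and $\gamma\ge c\|b\|$. By the symmetry of $\zeta$,

$$\begin{aligned}P\{F\operatorname{sign}\zeta\}&=\tfrac12P\{\chi_{M_1}(G+\gamma|\zeta|)-\chi_{M_1}(G-\gamma|\zeta|)\}\\&\ge\tfrac12\min(\gamma,1)\,P(|\zeta|\ge1/2,\ |\hat f|\le M_1-1).\end{aligned}$$

The last probability tends to a positive constant. As $\operatorname{sign}\zeta$ is a difference of two members of $\mathcal W$, (19) gives $\|b\|=O_P(\sqrt\Delta)$.

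It follows that (19) remains true for $F_0=\chi_{M_1}(Y)$, where $Y=\tilde g(\hat\alpha^\top x)-\eta_0(T)$ and $T=\alpha_0^\top x$. Now write $T=\nu U+\gamma\zeta$, where $U,\zeta$ are independent standard normal linear forms, $U$ is proportional to $\hat\alpha^\top x$, and $\nu,\gamma\ge0$. The eigenvalue bounds give

$$c\le\nu^2+\gamma^2\le C,\qquad\gamma\ge c\min_\pm\|\hat\alpha\pm\alpha_0\|.$$

We may assume $\gamma>0$. For real $a,a'$, let

$$w_{a,a'}=1(U>a)\{1(\zeta>a')-P(\zeta>a')\}.$$

By (19), $\sup_{a,a'}|PF_0w_{a,a'}|=O_P(\sqrt\Delta)$.

Put $e=\eta_0(T)-\eta_0(\nu U)$, so that $|e|\le C\gamma|\zeta|$. The variable $Y+e$ depends only on $U$, and

$$|F_0-\chi_{M_1}(Y+e)+e|\le|e|\,1(|Y|+|e|>M_1).$$

By Cauchy–Schwarz, the integral of the right side is $\gamma\,o_P(1)$. Since $w_{a,a'}$ has conditional mean zero given $U$, we obtain

$$\sup_{a,a'}|P\eta_0(\nu U+\gamma\zeta)w_{a,a'}|\le O_P(\sqrt\Delta)+\gamma\,o_P(1). \tag{20}$$

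We claim that the left side of (20) is at least $c\gamma$, uniformly in $(\nu,\gamma)$. Otherwise its ratio to $\gamma$ tends to zero along a sequence converging to some $(\nu_0,\gamma_0)$.

If $\gamma_0>0$, all the limiting integrals vanish. Then $\eta_0(\nu_0U+\gamma_0\zeta)$ equals its conditional mean given $U$, which makes $\eta_0$ constant.

If $\gamma_0=0$, then $\nu_0>0$, and the integral divided by $\gamma$ is

$$P\Big\{\zeta w_{a,a'}\int_0^1\eta_0'(\nu U+t\gamma\zeta)\,dt\Big\}\longrightarrow P\{\eta_0'(\nu_0U)1(U>a)\}\;P\{\zeta1(\zeta>a')\}.$$

The convergence uses only the boundedness of $\eta_0'$ and the $L^1$ continuity of translations and dilations. These limits vanish for all $a,a'$ only if $\eta_0'=0$ almost everywhere.

Both cases are excluded, so the claim holds. Now (20) gives $\gamma=O_P(\sqrt\Delta)$. Since $\Delta\asymp d\log\log L/n$, the theorem follows. ∎
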